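# Maximal Divergence From Matroid Models Without Ideal Secret Sharing of Bounded Degree

Claude

*Autonomous unpublished manuscript*

***Abstract*—Matúš bounded the information divergence from the hierarchical model given by the bases of a matroid. With $d$ states per variable, the bound is attained if these bases are among the bases of a matroid that is partition representable of degree $d$. This condition is shown to be necessary for $d=2,3$ and far from necessary in general. For the Dowling geometries of $\mathbb Z_4\times\mathbb Z_2$, the bound is attained with 81 states in every rank. Yet, for each fixed $d$, the partition representations of degree $d$ of all matroids on the same ground set miss the bound by an amount that tends to infinity with the rank. For the Dowling geometries of any nontrivial finite group, representations of a fixed degree either attain the bound in every rank or miss it in this way. The first case occurs exactly when the group is a quotient of the complement of a Frobenius group of that degree.**

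***Index Terms*—Almost affine code, Dowling geometry, Frobenius group, hierarchical model, information divergence, matroid representation, partition, Ramsey theorem, secret-sharing scheme, weak map.**

## I. Introduction

Let $M$ be a matroid with the ground set $N$, the family of bases $\mathcal B$ and the rank function $r$. Let $X=\prod_{i\in N}X_i$, where every $X_i$ has $d\ge2$ elements, and let $\pi_I$ project $X$ onto $X_I=\prod_{i\in I}X_i$. The hierarchical model $\mathcal E_M$ consists of the positive probability measures (PMs) on $X$ of the form $\prod_{B\in\mathcal B}\psi_B(\pi_Bx)$. For a PM $P$, the infimum of the information divergence $D(P\|Q)$ over $Q\in\mathcal E_M$ is denoted by $D(P\|\mathcal E_M)$. Maximization of such functions was proposed in [2]; for algorithms see [1], [14].

Matúš [10] proved that the *gap*
$$\Delta_M(P)=[\,|N|-r(N)\,]\ln d-D(P\|\mathcal E_M)\tag{1}$$
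is nonnegative. When it vanishes, $P$ is said to *attain the bound*.

A PM $P$ on $X$ is called here *ideal of degree $d$* if there is a matroid on $N$, with a rank function $\rho$, such that
$$\pi_IP\ \text{ is uniform on a set of }\ d^{\rho(I)}\ \text{ points},\qquad I\subseteq N.\tag{2}$$
The ideal PMs are the matroid representations by partitions [9]. They correspond to the almost affine codes [16] and to the ideal secret-sharing schemes. The matroid in (2) may differ from $M$.

An ideal PM attains the bound if every base of $M$ is a base of its matroid [10, Remark 7]. Two converses are proved in [10], both for matroids without coloops. A PM attaining the bound is ideal if $M$ is uniform, or if all its marginals attain their own bounds. A criterion of tightness for a general matroid is left open there. The natural candidate is that the bound is tight only if an ideal PM attains it.

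This work shows that the candidate fails by an arbitrarily large margin. Theorem 1 of Section III presents matroids $M_n$ of rank $n$ for which the bound is attained with $d=81$. In Section IV it is proved that, for every fixed $d\ge2$,
$$\min\{\Delta_{M_n}(P)\colon P\text{ ideal of degree }d\}\to\infty,\qquad n\to\infty.\tag{3}$$
This follows from Theorem 2, which decides for every nontrivial finite group and every $d$ whether ideal PMs attain the bound for all Dowling geometries of the group. In Section V, the candidate criterion is proved for $d=2,3$ and refuted for $d=6$ on seven elements. Interpretations and open questions are in Section VI.

The closest earlier result is due to Matúš and Ben-Efraim [11]: a Dowling geometry of rank at least three is partition representable if and only if its group is a Frobenius complement. The multilinear case was treated in [4] and the linear one in [5]. These results concern representations of the geometry itself, in which every circuit is dependent. In (3), no circuit of $M_n$ is assumed to be dependent under $P$. The main task is to force some dependencies, and the criterion that results is a different one.

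The construction adapts the representations of [4], [5] to Frobenius–Wielandt groups. It is known that the complements of these groups escape the restrictions on Frobenius complements [15]; see also [3], [6].

## II. Preliminaries

The matroid terminology follows [12]. The Shannon entropy is denoted by $H$ and the support of a PM by $\mathsf s$. Permutations act from the right and are composed from left to right.

### A. Codes and Ideal PMs

A *code for* $M$ is a set $C\subseteq X$ that is mapped by $\pi_B$ bijectively onto $X_B$ for every $B\in\mathcal B$. For general hypergraphs in place of $\mathcal B$, such codes are studied in [7]. The next assertion restates Lemma 5, Theorem 2 and Remark 2 of [10].

*Lemma 1:* The uniform PM on a code for $M$ attains the bound. If $M$ has no coloop then no other PM does. For any $M$, the bound is attained if and only if a code for $M$ exists.

If $e$ is not a coloop, erasing the coordinate $e$ turns a code for $M$ into a code for $M\backslash e$. If $e$ is not a loop, fixing the value of this coordinate gives a code for $M/e$. Thus, the existence of a code passes to minors.

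Similarly, if $P$ satisfies (2) and $U\subseteq N$, then conditioning $P$ on a point of $\mathsf s(\pi_UP)$ gives an ideal PM with the rank function $I\mapsto\rho(U\cup I)-\rho(U)$. Marginals of ideal PMs are ideal.

### B. Dowling Geometries

Let $\Gamma$ be a nontrivial finite group, $n\ge2$ and $V=\{1,\dots,n\}$. The ground set $N$ of the Dowling geometry $Q_n(\Gamma)$ [5] consists of a *joint* $b_v$ for each vertex $v\in V$ and an *edge* $e(u,v,g)$ for all $u<v$ and $g\in\Gamma$. This edge has the gain $g$ when traversed from $u$ to $v$, and $g^{-1}$ in the opposite direction. A cycle, possibly of length two, is *unbalanced* if the product of the gains along it is not $1$.

A set $B\subseteq N$ is a base if each component of the graph formed by $B$ on $V$ is one of the following:

- a tree with exactly one joint of $B$;
- a graph with no joint of $B$ and exactly one cycle, which is unbalanced.

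The rank is $n$. For $A\subseteq V$, let $N_A$ consist of the joints and edges with all ends in $A$. The restriction to $N_A$ is a copy of $Q_{|A|}(\Gamma)$. In particular, $N_{\{u,v\}}$ is a line with $|\Gamma|+2\ge4$ points.

### C. Frobenius Groups

A *Frobenius group of degree $d$* is a transitive, nonregular permutation group $K$ on $d$ points in which only the identity fixes two points. Two classical facts are used, see [13].

- The identity and the elements without fixed points form a regular normal subgroup $T$, the *kernel*. Hence, $K/T$ is isomorphic to a point stabilizer, the *complement*.
- The Sylow subgroups of the complement are cyclic or generalized quaternion.

## III. Attainment of the Bound Via Permutation Groups

*Lemma 2:* Let $K$ be a permutation group on a set $\Omega$ with $d$ elements and $\theta\colon K\to\Gamma$ a surjective homomorphism. Assume that $\ker\theta$ contains a regular subgroup $T$ and that each element outside $\ker\theta$ has exactly one fixed point. Then the bound is attained for every $Q_n(\Gamma)$ with $d$ states. If $K$ is a Frobenius group with the kernel $T$, then it is attained by an ideal PM.

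*Proof:* Choose $s_g\in K$ with $\theta(s_g)=g$ for $g\in\Gamma$. Let the joints have the state space $\Omega$ and the edges the state space $T$. For $y\in\Omega^V$, define $x(y)\in X$ as follows. Its coordinate at $b_v$ is $y_v$. Its coordinate at $e(u,v,g)$ is the unique $t\in T$ such that $s_gt$ sends $y_u$ to $y_v$. Let $P$ be uniform on the set $C$ of the $d^n$ points $x(y)$.

The coordinates on the edges of a walk from $u$ to $v$ determine an element of $K$ that sends $y_u$ to $y_v$. Its image under $\theta$ is the product of the gains along the walk.

Let $B$ be a base. In each of its components, $\pi_Bx(y)$ determines $y_u$ for one vertex $u$. Indeed, either $b_u\in B$, or $y_u$ is the unique fixed point of the permutation given by the unbalanced cycle. The values at the other vertices follow along the edges. Thus, $\pi_B$ is injective on $C$, and $C$ is a code because $|C|=|X_B|$. By Lemma 1, $P$ attains the bound.

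Now let $K$ be Frobenius with the kernel $T$, and fix $I\subseteq N$ and $y$. The number of $y'$ with $\pi_Ix(y')=\pi_Ix(y)$ is a product over the components of $I$. A component with a joint contributes the factor $1$. Any other component contributes the number of common fixed points of the permutations given by the closed walks at one of its vertices $u$.

Each of these permutations fixes $y_u$. Hence, it is the identity if it belongs to $T$, and it fixes only $y_u$ otherwise. Its class modulo $T$ depends on the walk but not on $y$. Therefore, the factor is $d$ or $1$, independently of $y$.

It follows that (2) holds with integers $\rho(I)\le|I|$. Being proportional to the entropies of marginals, $\rho$ is monotone and submodular, so it is the rank function of a matroid. □

*Theorem 1:* For $d=81$ and every $n\ge2$, the bound is attained for the matroid $M_n=Q_n(\mathbb Z_4\times\mathbb Z_2)$.

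*Proof:* Over $\mathbb F_3$, the matrices
$$\mathbf i=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad \mathbf j=\begin{pmatrix}1&1\\1&-1\end{pmatrix}$$
satisfy $\mathbf i^2=\mathbf j^2=-1$ and $\mathbf{ij}=-\mathbf{ji}$. With blocks of size two, put
$$\sigma=\begin{pmatrix}0&\mathbf j\\1&0\end{pmatrix},\qquad \tau=\begin{pmatrix}\mathbf i&0\\0&\mathbf i\end{pmatrix},\qquad G_0=\left\{\begin{pmatrix}\pm1&0\\0&\pm1\end{pmatrix}\right\},$$
where the two signs are independent. Both $\sigma$ and $\tau$ normalize $G_0$. Let $G$ be generated by $\sigma$, $\tau$ and $G_0$. Since
$$\sigma^2=\operatorname{diag}(\mathbf j,\mathbf j),\qquad \sigma^4=\tau^2=-1,\qquad \tau\sigma=\operatorname{diag}(-1,1)\,\sigma\tau,$$
the map $(a,b)\mapsto\sigma^a\tau^bG_0$ is a homomorphism of $\mathbb Z_4\times\mathbb Z_2$ onto $G/G_0$.

The three elements of order two are mapped to the cosets $\{\operatorname{diag}(\pm\mathbf u,\pm\mathbf u)\}$ with $\mathbf u=\mathbf j,\mathbf i,\mathbf{ji}$. Every matrix in these cosets has the square $-1$. Hence, none of the cosets is $G_0$, and the homomorphism is bijective. Moreover, each $h\in G\setminus G_0$ has a power in one of the three cosets, and thus a power equal to $-1$. Therefore, $h-1$ is invertible.

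Let $K$ consist of the maps $y\mapsto yh+t$ on $\Omega=\mathbb F_3^4$, where $h\in G$ and $t\in\Omega$. Let $T$ be the group of translations and let $\theta$ assign $hG_0$ to such a map. A map outside $\ker\theta$ has exactly one fixed point, so Lemma 2 applies. □

*Remark 1:* Assume that the permutation along a cycle of length $l$ has the linear part $\operatorname{diag}(1,-1)$. It then fixes nine points, and the marginal of $P$ to the cycle has the entropy $(l-\frac12)\ln81$. This violates (2) but does not affect the bound, because the cycle lies in no base.

## IV. The Lower Bound on the Gap of Ideal PMs

*Theorem 2:* Let $\Gamma$ be a nontrivial finite group and $d\ge2$.

1) If $\Gamma$ is a quotient of the complement of a Frobenius group of degree $d$, then for every $n\ge2$ an ideal PM of degree $d$ attains the bound for $Q_n(\Gamma)$.

2) Otherwise, for every integer $c\ge0$ there exists $n_0=n_0(\Gamma,d,c)$ such that
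$$\Delta_{Q_n(\Gamma)}(P)>c\ln d$$
for all $n\ge n_0$ and all ideal PMs $P$ of degree $d$.

*Corollary 1:* The matroids $M_n$ of Theorem 1 satisfy (3) for every fixed $d\ge2$. In particular, for $d=81$ and large $n$ the bound is tight and no maximizer of $D(\cdot\|\mathcal E_{M_n})$ is ideal.

*Proof:* If $\mathbb Z_4\times\mathbb Z_2$ were a quotient of a Frobenius complement, it would be a quotient of a Sylow 2-subgroup of the complement. However, an abelian quotient of a cyclic or generalized quaternion group is cyclic or has order four. □

Theorem 2 is proved at the end of this section. Until then, the words *base* and *independent* refer to the Dowling geometry, while $\rho$ is the rank function of an ideal PM $P$ of degree $d$.

### A. Two Lemmas on Ranks

*Lemma 3:* If $\Delta_{Q_n(\Gamma)}(P)\le c\ln d$ then
$$\rho(N)\le n+c\qquad\text{and}\qquad\rho(I)\ge|I|-c\quad\text{for all independent }I.\tag{4}$$

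*Proof:* A base $B$ omits at least two points of each line $N_{\{u,v\}}$. Hence, $N\setminus B$ is spanning and contains a base $B'$. The product of $\pi_BP$, $\pi_{B'}P$ and the uniform PM on the remaining coordinates belongs to the closure of the model. The divergence of $P$ from this product is
$$[\,\rho(B)+\rho(B')+|N|-2n-\rho(N)\,]\ln d .$$
By (1), it follows that $n+\rho(N)-\rho(B)-\rho(B')\le c$. Since $\rho(B),\rho(B')\le n$, the first inequality of (4) holds. Since $\rho(B')\le\rho(N)$, also $\rho(B)\ge n-c$. This implies the second inequality for all $I\subseteq B$. □

*Lemma 4:* If $Y\subseteq N$ and $|Y|-\rho(Y)\le\nu$, then there is a labeling $\kappa\colon Y\to\{1,\dots,d^\nu\}$ such that
$$\rho(Y\setminus S)\le\rho(Y)-|S|+|\kappa(S)|,\qquad S\subseteq Y.\tag{5}$$

*Proof:* The dual of the matroid $(Y,\rho)$ has the rank function $\rho^*(S)=|S|-\rho(Y)+\rho(Y\setminus S)$. Give one label to all its loops and one label to each of its parallel classes. Then $\rho^*(S)\le|\kappa(S)|$, which is (5).

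To count the labels, let $L$ contain one element of each parallel class. Removing at most two elements of $L$ from $Y$ does not decrease $\rho$. By (2), two distinct points of $\mathsf s(\pi_YP)$ cannot agree outside two coordinates from $L$.

Attach to each point of $\mathsf s(\pi_YP)$ the $1+|L|(d-1)$ points obtained by changing at most one coordinate from $L$. The attached sets are pairwise disjoint in $X_Y$. Therefore, $1+|L|\le d^{|Y|-\rho(Y)}\le d^\nu$. □

### B. Extraction of a Framed Minor

An ideal PM over the ground set of $Q_m(\Gamma)$ is called *framed* if $\rho(I)=|I|$ for all independent $I$, and $\rho(N_{\{u,v\}})=2$ for all $u\ne v$. No assumption is made on the balanced cycles.

*Lemma 5:* Given $\Gamma$, $d$ and integers $c\ge0$, $m\ge2$, there exists $n_0$ with the following property. If $n\ge n_0$ and an ideal PM of degree $d$ satisfies (4), then a framed PM of degree $d$ exists for $Q_m(\Gamma)$.

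*Proof:* Put
$$k=4c+6,\qquad t=k+(2c+3)m,\qquad \nu=c+k+|\Gamma|\tbinom k2 .$$
Let $z_v=e(v,v+1,1)$ and let $Z=\{z_1,\dots,z_{n-1}\}$. This path is independent. By (4), if $A\subseteq V$ and $|A|\le k$, then Lemma 4 applies to $Y=Z\cup N_A$ with this $\nu$. Fix a resulting labeling $\kappa_A$.

*Step 1: Contracting most of the path.* Color each nonempty $J\subseteq\{1,\dots,n-1\}$ with $|J|\le k+1$ by the sequence of the labels $\kappa_{J\setminus\{v\}}(z_v)$, where $v$ runs through $J$ in increasing order. The number of colors does not depend on $n$. By the Ramsey theorem, for large $n$ there are vertices
$$a_1<s_1<a_2<\dots<s_{t-1}<a_t$$
such that the color of any such $J$ chosen from them depends only on $|J|$. Put
$$V_0=\{a_1,\dots,a_t\},\qquad S=\{z_{s_1},\dots,z_{s_{t-1}}\},\qquad Z_0=Z\setminus S .$$

Let $A\subseteq V_0$ and $|A|\le k$. The label $\kappa_A(z_{s_i})$ depends on $i$ only through the number of elements of $A$ below $s_i$. Hence, $|\kappa_A(S)|\le|A|+1$. Since $|S|=t-1$ and $|Z_0|=n-t$, inequalities (4) and (5) give
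$$\rho(Z_0\cup N_A)\le|Z_0|+|A|+c+2 .\tag{6}$$

The forest $Z_0$ has $t$ components, each with exactly one vertex of $V_0$. Adding it to an independent set $I\subseteq N_{V_0}$ only attaches trees to the vertices of $V_0$, so $Z_0\cup I$ is independent. By (4),
$$\rho(Z_0\cup I)\ge|Z_0|+|I|-c .\tag{7}$$

*Step 2: Making the lines have rank at most two.* Start with $A=\emptyset$. As long as there are distinct $u,v\in V_0\setminus A$ with
$$\rho(Z_0\cup N_A\cup N_{\{u,v\}})\ge\rho(Z_0\cup N_A)+3,$$
add $u$ and $v$ to $A$. The quantity $\rho(Z_0\cup N_A)-|Z_0|-|A|$ is initially at least $-c$ by (7), and each addition increases it by at least one. After $2c+3$ additions it would be at least $c+3$ with $|A|=k$, contrary to (6).

Thus, the process stops with $|A|<k$. For $U_0=Z_0\cup N_A$,
$$\rho(U_0\cup N_{\{u,v\}})\le\rho(U_0)+2,\qquad u,v\in V_0\setminus A,\ u\ne v.\tag{8}$$

*Step 3: Restoring independence.* If $I\subseteq N_{V_0\setminus A}$ is independent, then so is its union with the joints $b_a$, $a\in A$. Applying (7) to this union and then using (6),
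$$\rho(U_0\cup I)\ge\rho(U_0)+|I|-2c-2 .\tag{9}$$

Choose disjoint subsets $V_1,\dots,V_{2c+3}$ of $V_0\setminus A$, each with $m$ elements. For $j=1,2,\dots$, look for an independent set $I_j\subseteq N_{V_j}$ with
$$\rho(U_{j-1}\cup I_j)<\rho(U_{j-1})+|I_j| .$$
If there is one, put $U_j=U_{j-1}\cup I_j$ and continue. The union of the sets $I_j$ is independent, so (9) shows that the search fails for some $j\le2c+3$.

For this $j$, condition the PM on a point in the support of its marginal to $U_{j-1}$, and marginalize to $N_{V_j}$. The result is ideal with the rank function $I\mapsto\rho(U_{j-1}\cup I)-\rho(U_{j-1})$. Independent sets have full rank by the choice of $j$. The lines have rank at most two by (8) and submodularity, hence exactly two. □

### C. From a Framed PM to a Frobenius Group

*Lemma 6:* If a framed PM of degree $d$ exists for $Q_m(\Gamma)$ with $m=2d^4$, then $\Gamma$ is a quotient of the complement of a Frobenius group of degree $d$.

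*Proof:* Let $P$ be the framed PM. Identify the state spaces of the joints with one set $\Omega$, and write $y_v$ for the coordinate at $b_v$. These coordinates are independent and uniform under $P$.

For $e=e(u,v,g)$, the set $\{b_u,b_v,e\}$ and its two-element subsets have rank two. Hence, on $\mathsf s(P)$ the coordinate at $e$ equals $F_e(y_u,y_v)$ for a Latin square $F_e$. Each level set of $F_e$ is the graph of a permutation $\varphi\colon y_u\mapsto y_v$ of $\Omega$.

For $u<v$, let $\Phi_{uv}\subseteq\operatorname{Sym}(\Omega)\times\Gamma$ consist of the pairs $(\varphi,g)$ obtained in this way from all the edges $e(u,v,g)$ and all their values. Let $\Phi_{vu}$ consist of the inverses. Each of these sets projects onto $\Gamma$, and its permutations send any point to any point.

Call $(\varphi,g)$ *admissible* in each of the following three cases:

- it is the identity of $\operatorname{Sym}(\Omega)\times\Gamma$;
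- $\varphi$ has exactly one fixed point;
- $\varphi$ has no fixed point and $g=1$.

Admissibility is preserved by conjugation.

*Step 1: Products along cycles are admissible.* Let $v_1,\dots,v_l$ be distinct, $l\ge3$, and $(\varphi,g)\in\Phi_{v_1v_2}\cdots\Phi_{v_lv_1}$. This element comes from a cycle $J$ and values $x_J\in X_J$ on its edges. The fixed points of $\varphi$ correspond to the tuples $(y_{v_1},\dots,y_{v_l})$ that produce $x_J$. Their number is thus $d^{\,l}\,\pi_JP(x_J)$.

A path is independent, so $\rho(J)\ge l-1$. By (2), the number of fixed points is $0$, $1$ or $d$. If $g\ne1$, then $J$ is independent, $\pi_JP$ is uniform on $X_J$, and the number is $1$. Hence, $(\varphi,g)$ is admissible.

*Step 2: Two paths share a product.* Join two vertices by $2d^2$ internally disjoint paths, each with $d^2$ steps. This needs at most $m$ vertices. Let $W_i$ be the product of the sets $\Phi_{uv}$ along the $i$th path, all paths having the same direction. By Step 1,
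$$w'w^{-1}\text{ is admissible whenever } w'\in W_i,\ w\in W_j,\ i\ne j.\tag{10}$$

Consider pairwise distinct elements taken from different sets $W_i$. By (10), any two of their permutations agree in at most one point. They therefore send a given ordered pair of distinct points to different pairs. Hence, there are fewer than $d^2$ such elements.

It follows that fewer than $d^2$ of the sets $W_i$ have $d^2$ or more elements, since otherwise $d^2$ distinct representatives could be chosen one by one. For the same reason, the remaining sets, more than $d^2$ in number, are not pairwise disjoint. Thus, there are $i\ne j$ and $w$ with
$$|W_i|<d^2,\qquad w\in W_i\cap W_j .$$

*Step 3: The group.* Write $W_i=\Phi_1\cdots\Phi_{d^2}$, and put $\Psi_l=\Phi_1\cdots\Phi_l$ with $\Psi_0=\{1\}$. The cardinalities $|\Psi_l|$ are nondecreasing and smaller than $d^2$. Hence, $|\Psi_{l-1}|=|\Psi_l|$ for some $l$. Then $\Psi_{l-1}a=\Psi_l$ for all $a\in\Phi_l$. Consequently, the group $K$ generated by the elements $ab^{-1}$, $a,b\in\Phi_l$, satisfies $\Psi_{l-1}K=\Psi_{l-1}$.

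Write $w=pq$ with $p\in\Psi_{l-1}$ and $q\in\Phi_l\cdots\Phi_{d^2}$. If $h\in K$ then $phq\in W_i$. By (10), $phq\,w^{-1}=php^{-1}$ is admissible. Therefore, all elements of $K$ are admissible, and in particular $K$ acts faithfully on $\Omega$.

By the properties of $\Phi_l$, the group $K$ is transitive and projects onto $\Gamma$. An element with $g\ne1$ has a fixed point, so $K$ is not regular. Thus, $K$ is a Frobenius group of degree $d$. By admissibility, its kernel $T$ projects to $1\in\Gamma$. Hence, $\Gamma$ is a quotient of $K/T$. □

*Proof of Theorem 2:* For the first assertion, apply Lemma 2 to the composition $K\to K/T\to\Gamma$. For the second, take $n_0$ from Lemma 5 with $m=2d^4$. Suppose that $n\ge n_0$ and an ideal PM of degree $d$ has the gap at most $c\ln d$. Then Lemmas 3, 5 and 6 show that $\Gamma$ is a quotient of the complement of a Frobenius group of degree $d$, contrary to the assumption. □

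*Remark 2:* The degree must be fixed before the rank. For any matroid and any prime power $d\ge|N|$, a Reed–Solomon code of dimension $r(N)$ gives an ideal PM that attains the bound.

*Remark 3:* The quotients in Theorem 2 cannot be replaced by the complements themselves. The group $\mathbb Z_2^2$ is not a Frobenius complement, so $Q_n(\mathbb Z_2^2)$ is not partition representable for $n\ge3$ [11]. It is a quotient of the quaternion group generated by $\mathbf i$ and $\mathbf j$, which is the complement of a Frobenius group on $\mathbb F_3^2$. Hence, ideal PMs of degree 9 attain the bound for all $Q_n(\mathbb Z_2^2)$.

## V. Small State Spaces

The partition representable matroids of degree 2 and 3 are known to be the binary and ternary ones, see [9], [16]. The next lemma derives linearity for these degrees without assuming (2). Its proof is in the Appendix.

*Lemma 7:* Let $d\in\{2,3\}$ and $X_i=\mathbb F_d$ for all $i$. If $M$ is connected and $|N|\ge2$, then every code for $M$ is an affine subspace of $\mathbb F_d^N$.

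*Theorem 3:* Let $d\in\{2,3\}$. The bound is attained for a matroid $M$ if and only if all bases of $M$ are bases of one $\mathbb F_d$-representable matroid on $N$. In this case, it is attained by an ideal PM. For $d=2$, the condition holds if and only if $M$ is binary.

*Proof:* If the condition holds, then the row space of a representing matrix is a code for $M$, and the uniform PM on it is ideal.

Conversely, let the bound be attained. By Lemma 1, $M$ has a code, and hence so does each of its components. By Lemma 7 and a translation, each component with at least two elements has a linear code. This is also true of a loop and a coloop. The direct sum of these codes is a linear code for $M$, and its generator matrix represents the required matroid.

Let $d=2$. The matroid $U_{2,4}$ has no code, because $\mathbb F_2^2$ does not contain four pairwise independent vectors. Thus, a matroid with a code has no $U_{2,4}$-minor, and it is binary by Tutte's theorem [12]. A binary matroid satisfies the condition trivially. □

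*Example 1:* For $d=6$, the bound can be tight without being attained by an ideal PM. Let $M$ be the Fano matroid on the nonzero vectors $v\in\{0,1\}^3$. The integer determinant of a base is odd and at most two in absolute value, so it equals $\pm1$. Hence, the points $(\langle v,y\rangle)_v$, $y\in\mathbb Z_6^3$, form a code for $M$.

Suppose that an ideal PM of degree 6 attains the bound. By Lemma 1, its matroid is simple, has rank three and has seven elements. It has no $U_{2,4}$-minor, since two orthogonal Latin squares of order six do not exist. It is therefore binary, and thus a Fano matroid. But the degree of any partition representation of the Fano matroid is a power of two [9, Proposition 4.1].

*Remark 4:* The PM in Example 1 is the coordinatewise product of two ideal PMs, of degrees 2 and 3. Such products do not help with the matroids $M_n$. A coordinatewise product of sets is a code only if each factor is a code. By Corollary 1, for fixed $d$ and large $n$ no product of ideal PMs attains the bound for $M_n$.

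## VI. Discussion

Consider a sample that lists once each point of the code from Theorem 1. Its empirical distribution is as far from the log-linear model $\mathcal E_{M_n}$ as possible, so it is a worst case for maximum-likelihood fitting. For uniform matroids without coloops, samples attaining the bound are threshold schemes [10]. For $M_n$ with large $n$, no worst sample on 81 states is an ideal scheme, and no ideal scheme comes near the worst case. Thus, tightness of the single bound does not imply the matroidal structure that [10, Theorem 4] obtains from tightness on all marginals.

Several questions remain.

- The number $n_0$ in Theorem 2 is a hypergraph Ramsey number, so the proof gives only a very slow rate in (3). The least degree of an ideal PM attaining the bound for $M_n$ tends to infinity, and it is $O(n^2)$ by Remark 2. Its order of growth is not determined here.
- The smallest $d$ for which the bound can be tight without an ideal maximizer is 4, 5 or 6. For $d=4$, the question concerns only linear codes as competitors, because the partition representable matroids of degree four are quaternary [8].
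- Lemma 2 gives a sufficient condition for the bound to be attained for all $Q_n(\Gamma)$ with $d$ states. Its necessity is not decided here, and a criterion for general matroids with $d\ge4$ is still missing.

## Appendix

Lemma 7 is proved here by induction on $|N|$. The matroid $M$ has no loop and no coloop.

Call a function $\mathbb F_d^k\to\mathbb F_d$ *Latin* if it is bijective in each variable when the others are fixed. For $d\le3$, every Latin function is affine. Indeed, all permutations of $\mathbb F_d$ are affine, so the reduced polynomial of the function has degree at most one in each variable. The coefficient of a variable is a function of the other variables that is affine in each of them and never vanishes. It is thus constant along every coordinate line, and hence constant.

Let $C$ be a code for $M$. If the rank is one, each coordinate is a permutation of any other, and $C$ is affine. If the rank is two, there are three pairwise nonparallel elements. The third of these coordinates is a Latin function of the first two, and any further coordinate is a Latin function of two of the three. Again, $C$ is affine.

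Let the rank be at least three. By a theorem of Tutte [12], for every $e$ at least one of $M/e$ and $M\backslash e$ is connected.

*Case 1: All the contractions $M/e$ are connected.* Fix a base $B$ and write any coordinate on $C$ as a reduced polynomial in the variables $x_i$, $i\in B$. By induction, it becomes affine when any one variable is fixed at any value. Hence, for every $i\in B$, each of its monomials has total degree at most one in the variables other than $x_i$. Since $|B|\ge3$, the polynomial is affine.

*Case 2: Some deletion $M\backslash e$ is connected.* By induction and a translation, $C$ is the graph of a function $F$ on a linear code $L$ for $M\backslash e$.

Let $B\not\ni e$ be a base, and let $i\in B$ be such that $(B\setminus\{i\})\cup\{e\}$ is also a base. Let $v_{B,i}\in L$ have the coordinate $1$ at $i$ and $0$ on the rest of $B$. Since $C$ is a code, $F$ is injective on every line in the direction $v_{B,i}$. If these vectors span $L$, then $F$ is Latin with respect to a basis chosen among them, and hence affine.

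It remains to show that no nonzero linear functional $\lambda$ on $L$ vanishes on all the vectors $v_{B,i}$. Write $\lambda(x)=\sum_{i\in S}\lambda_ix_i$, where $S\not\ni e$ is a nonempty independent set and all $\lambda_i$ are nonzero. Since $M$ is connected, some circuit contains $e$ and meets $S$. Choose such a circuit $J$ with $|J\setminus S|$ minimal.

The set $(J\setminus\{e\})\cup S$ is independent. Otherwise, it contains a circuit $J'$, which has an element $f\in J\setminus S$. Strong circuit elimination gives a circuit $J''\subseteq(J\cup J')\setminus\{f\}$ containing $e$. It is not contained in $J$, so it meets $S$. Moreover, $J''\setminus S$ is a proper subset of $J\setminus S$, contrary to the choice of $J$.

Extend $(J\setminus\{e\})\cup S$ to a base $B$ and take $i\in J\cap S$. Then $e\notin B$, the set $(B\setminus\{i\})\cup\{e\}$ is a base, and $\lambda(v_{B,i})=\lambda_i\ne0$. □
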